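# Two Reads per Cell: Identifiability of Cyclic Gene Networks from Compositional Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bicycle model learns cyclic gene regulatory networks by passing the steady state of a latent Ornstein–Uhlenbeck process through a softmax-multinomial likelihood. Its identifiability theory assumes that the latent Gaussian laws are known. At finite sequencing depth, however, the data give only finitely many moments of the softmax, and these have no closed form. We prove that two reads per cell suffice: in every dimension, a logistic-normal distribution is uniquely determined by its first two moments. One read never suffices. The covariance of the log-ratios maximizes a strongly concave function, which gives an estimator with a finite-sample guarantee.

For Bicycle with $G$ genes, independent noise and perfect interventions on known targets, we then show the following. (i) A complete single-gene screen can fail to distinguish the empty network from a complete one, at every depth. (ii) For $G\ge5$, and under two explicit nondegeneracy conditions, this screen identifies the network from two reads per cell among networks in which each gene regulates fewer than half of the others. (iii) Every stable network is identified from two reads per cell and $O(\log G)$ multi-gene conditions, provided each target set is perturbed twice with non-proportional noise levels. With one read per cell, at least $G$ conditions are needed.

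**Keywords:** Cyclic Graphs, Identifiability, Compositional Counts, Logistic-Normal Distribution, Brascamp–Lieb Inequality

## 1. Introduction

Single-cell perturbation screens are used to learn how genes regulate one another and to predict the outcome of experiments that have not been run. A model for such data must allow feedback loops. It must also account for the measurement, which is a small random sample of each cell's transcripts. Bicycle (Rohbeck et al., 2024) does both. Expression follows the steady state of a linear stochastic differential equation, interventions replace the equations of their targets, and reads are drawn from the softmax of the latent state.

The identifiability theorems for Bicycle start from the latent means and covariances. Two steps separate these from the data. First, the softmax discards the overall expression level of each cell. Second, a cell with $R$ reads reveals moments of its composition only up to order $R$. These moments are intractable integrals, each involving every entry of the latent covariance. It has therefore remained unclear whether the model that is fitted to counts is identifiable, and how deeply cells must be sequenced for it to be.

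Here, we show that the second step loses no identifying information as soon as $R\ge2$ (Theorem 1). This means two reads in total per cell, however many genes there are. The result holds for all Gaussian laws, including singular ones, without sparsity, genericity or small-variance assumptions. It follows from a concavity property of the expected log-partition function, which also yields an estimator (Theorem 2).

The first step does lose information. The single-gene guarantee of Rohbeck et al. does not carry over to the count likelihood (Proposition 3). We give two remedies: a bound on out-degrees (Theorem 4), or logarithmically many multi-gene perturbations (Theorem 5).

## 2. Related Work and Background

**Steady-State Causal Models** Continuous Lyapunov models were developed by Varando and Hansen (2020). Dettling et al. (2023) characterized their global identifiability for a known graph and known noise. Rohbeck et al. (2024, Theorem 3) recover an unknown graph from all single-gene interventions, subject to an invertibility condition. Zweig et al. (2025) treat shift interventions on low-rank drifts. Salehkaleybar (2026) obtains generic recovery, up to scale, from one intervention per strongly connected component, under graphical and spectral conditions. All of these results take the moments of the state as given. Our multi-gene designs use the pair condition of Hyttinen et al. (2012), and the covariance identity behind Theorem 3 of Rohbeck et al.

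**Count Likelihoods** Under a Poisson-lognormal likelihood, the latent moments are explicit functions of the count moments (Aitchison and Ho, 1989). Zhang and Li (2026) use this to identify acyclic networks from interventional counts. The normalization in the softmax removes these formulas. The resulting logistic-normal distribution (Aitchison and Shen, 1980) is standard in compositional data analysis and in topic modeling (Blei and Lafferty, 2007). When its covariance is known, recovering its mean from one read is the share inversion of discrete choice theory (Berry, 1994). For unknown covariance and $G\ge3$, we know of no earlier proof that two reads suffice. The counting step in Theorem 4 is related to normalization methods that assume most genes are unchanged (Robinson and Oshlack, 2010). We apply that idea to direct effects, so a perturbation may change every gene.

**Matrix-Valued Log-Concavity** Our main tool is a variance inequality with a matrix weight. Such inequalities were established by Cordero-Erausquin (2019), following Raufi (2013) and Hörmander's $L^2$ method. They require a curvature condition known as Nakano positivity. Our weight is the Jacobian of the softmax, which is the Fubini–Study metric of projective space in logarithmic coordinates. Its Nakano semipositivity is classical. Our contribution is to show that this curvature supplies exactly the constant needed for concavity in the covariance. We prove the required inequality in full. The closest concavity result we know is that of Auffinger and Chen (2016), for the limiting free energy of mixed $p$-spin glasses as a function of the squared inverse temperature.

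## 3. Methods

We recall the model in Sec. 3.1, describe what two reads measure in Sec. 3.2, and define an estimator in Sec. 3.3.

### 3.1. Latent Dynamics and Interventions

The unperturbed state $z\in\mathbb R^G$ follows

$$dz=(\alpha-Bz)\,dt+\operatorname{diag}(\sigma)\,dW,\qquad B=\mathbb I-\beta^T .$$

Here $\beta_{hg}$ is the direct effect of gene $h$ on gene $g$, with $\beta_{gg}=0$, and $\sigma_g>0$.

Condition $i$ has a known target set $P^i$, and $i=0$ denotes the control, with $P^0=\emptyset$. Interventions are perfect: for $g\in P^i$, the equation of gene $g$ becomes

$$dz_g=(\hat\alpha^i_g-z_g)\,dt+\hat\sigma^i_g\,dW_g,$$

with unknown $\hat\alpha_g^i$ and $\hat\sigma_g^i>0$. Write $\alpha^i,B^i,\sigma^i$ for the resulting parameters. All models are assumed *stable*, meaning that the eigenvalues of $B$ and of each $B^i$ have positive real parts. The steady state in condition $i$ is then $\mathcal N(\bar z^i,\omega^i)$, where

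$$B^i\bar z^i=\alpha^i,\qquad B^i\omega^i+\omega^i(B^i)^T=\operatorname{diag}(\sigma^i)^2. \tag{1}$$

Given $z$, a cell yields $R$ independent reads from the distribution

$$p_g(z)=e^{z_g}\Big/\sum_h e^{z_h}.$$

The depth $R$ is fixed, or random and independent of $z$.

### 3.2. What Two Reads Measure

Let $\mathcal Z=\{w\in\mathbb R^G:\mathbf 1^Tw=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. Since $p(z)=p(\Pi z)$, the counts depend on the steady state only through

$$\mu=\Pi\bar z,\qquad \Sigma=\Pi\omega\Pi .$$

For $L>0$, define the compact convex set

$$\mathcal K_L=\{\Sigma\succeq0:\ \Sigma\mathbf 1=0,\ (e_g-e_h)^T\Sigma(e_g-e_h)\le L\ \text{ for all } g,h\}.$$

Thus $L$ bounds the variance of each log-ratio $z_g-z_h$. Every $\Sigma$ lies in some $\mathcal K_L$.

The distribution of one read, and the joint distribution of two reads from the same cell, are

$$m=\mathbb E[p(z)],\qquad Q=\mathbb E[p(z)p(z)^T],\qquad z\sim\mathcal N(\mu,\Sigma).$$

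Note that $m=Q\mathbf 1$. Counts at any depth $R\ge2$ determine $Q$, by subsampling two reads without replacement.

We write $\langle X,S\rangle=\operatorname{tr}(XS)$ for symmetric matrices. We also put

$$C_m=\operatorname{diag}(m)-mm^T,\qquad \|S\|_m^2=\operatorname{tr}(SC_mSC_m)=\sum_{g,h}m_gm_h(S^m_{gh})^2, \tag{2}$$

where $S^m=(\mathbb I-\mathbf 1m^T)S(\mathbb I-m\mathbf 1^T)$. This is the abundance-weighted mean square of the entries of $S$ after centering. For positive $m$, it defines a norm on symmetric matrices with $S\mathbf 1=0$.

### 3.3. Inference

Let $A(z)=\log\sum_ge^{z_g}$. For a positive probability vector $m$, define

$$F(\mu,\Sigma)=\mathbb E_{z\sim\mathcal N(\mu,\Sigma)}[A(z)],\qquad \Psi_m(\Sigma)=\min_{\mu\in\mathcal Z}\{F(\mu,\Sigma)-m^T\mu\}.$$

Suppose that $N$ independent cells each provide two reads, with one-hot encodings $Y_n,Y_n'$. Set

$$\hat Q=\frac1{2N}\sum_{n=1}^N\big(Y_nY_n'^T+Y_n'Y_n^T\big),\qquad \hat m=\hat Q\mathbf 1 .$$

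When $\hat m$ is positive, our estimator is

$$\hat\Sigma=\arg\max_{\Sigma\in\mathcal K_L}\Big\{\Psi_{\hat m}(\Sigma)-\tfrac12\big\langle\operatorname{diag}(\hat m)-\hat Q,\ \Sigma\big\rangle\Big\}. \tag{3}$$

## 4. Results

Proofs are given in Appendices A–C.

### 4.1. From Counts to the Latent Law

**Theorem 1 (Two reads suffice)** *Let $G\ge2$, $\mu_0,\mu_1\in\mathcal Z$ and $\Sigma_0,\Sigma_1\in\mathcal K_L$. Suppose that $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$ have the same one-read distribution $m$. Then their two-read distributions satisfy*

$$\langle Q_1-Q_0,\ \Sigma_1-\Sigma_0\rangle\ \ge\ \frac{e^{-2L}}{1+L}\,\|\Sigma_1-\Sigma_0\|_m^2. \tag{4}$$

*Consequently, the map $(\mu,\Sigma)\mapsto Q$ is injective on all Gaussian laws on $\mathcal Z$. In contrast, every positive one-read distribution is compatible with every $\Sigma$.*

Whatever can be identified from exact compositions in the Gaussian model can therefore be identified from two reads per cell. The constant in (4) depends on neither $G$ nor $m$, which leads to the following guarantee.

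**Theorem 2 (Estimation)** *For positive $\hat m$, the objective in (3) is strongly concave. Suppose that the true $\Sigma$ lies in $\mathcal K_L$, that $\eta\in(0,1)$, and that $N\ge12\log(4G/\eta)/\min_gm_g$. Then, with probability at least $1-\eta$, the vector $\hat m$ is positive and*

$$\|\hat\Sigma-\Sigma\|_m^2\le c_L\,\frac{G^2}{\eta N},$$

*where $c_L$ depends only on $L$.*

### 4.2. Single-Gene Screens

A *single-gene screen* consists of the control and the conditions $P^i=\{i\}$ for $i=1,\dots,G$.

One ambiguity is present in every design. Translating all states by $c\mathbf 1$ replaces $\alpha$ by $\alpha+cB\mathbf 1$ and each $\hat\alpha^i_g$ by $\hat\alpha^i_g+c$, and it changes no count distribution. Accordingly, we say that two models *have the same dynamics* if

$$\beta'=\beta,\qquad\sigma'=\sigma,\qquad\hat\sigma'=\hat\sigma,\qquad \alpha'-\alpha\in\mathbb R\,B\mathbf 1 .$$

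In a single-gene screen, the softmax can hide much more than a translation.

**Proposition 3** *For every $G\ge2$ there is a family of models, indexed by $c\in[0,1)$, with $\beta_{hg}=-c$ for all $h\ne g$, whose members have identical count distributions at every depth in every condition of the single-gene screen. In each model, every intervention changes the mean of its target.*

Thus no regulation at all can be indistinguishable from mutual repression between all genes. At $c=0$ the latent covariances are diagonal, so the invertibility condition of Rohbeck et al. holds, and by continuity it holds for small $c$. The failure is caused by the likelihood. Excluding regulators of half or more of the other genes removes it.

**Theorem 4** *Let $G\ge5$, and consider two models in which every gene directly regulates fewer than $(G-1)/2$ other genes. Assume that in the first model*

1. *each intervention changes the mean of its target, that is, $\hat\alpha^i_i\ne\bar z^0_i$ for all $i$; and*
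2. *$\sum_h\beta_{hg}\ne1$ for all $g$.*

*If the models have the same two-read distribution in every condition of the single-gene screen, then they have the same dynamics.*

For each graph, the two conditions exclude a set of parameters of measure zero. Cycles of any length are allowed, and in-degrees are unrestricted.

### 4.3. Multi-Gene Screens

A family $\mathcal P$ of target sets is *separating* if, for all $g\ne h$, some $P\in\mathcal P$ contains $h$ but not $g$.

**Theorem 5** *Let $\mathcal P$ be a separating family of sets of size at least three. Consider a design with the control and two conditions $i,j$ for each $P\in\mathcal P$, both targeting $P$. Suppose that in the true model the vectors $(\hat\sigma^i_g)_{g\in P}$ and $(\hat\sigma^j_g)_{g\in P}$ are not proportional, for each $P$. Then every model with the same two-read distributions has the same dynamics. For $G\ge6$, there is such a design with at most $4\lceil\log_2G\rceil+1$ conditions.*

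Here neither network is restricted beyond stability, and the noise levels need not be known.

**Proposition 6** *Fix any values of $\hat\sigma$. With one read per cell, a design that identifies $\beta$ for all stable models has at least $G$ conditions. At any depth, it has at least $\log_2G$ conditions.*

Under the noise assumption of Theorem 5, the second read therefore reduces the required number of conditions from at least $G$ to $\Theta(\log G)$.

## 5. Discussion

We have connected the identifiability theory of Bicycle to the counts on which it is trained. Depth beyond two reads affects precision but not identifiability. The actual obstruction is the loss of the overall expression level, which can be overcome by a structural assumption or by experimental design.

**Other Uses of Theorem 1:** The theorem does not refer to the dynamics. It shows that two choices per individual identify a multinomial logit model with Gaussian random intercepts. It also shows that word-pair frequencies $TQT^T$ identify the prior of a correlated topic model whose topic matrix $T$ is known and has full column rank. In both cases identification is modulo the direction $\mathbf 1$.

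**Limits of the Guarantees:** We compare Gaussian latent laws with each other, and we assume that depth is independent of the latent state. The constants in Theorems 1 and 2 deteriorate exponentially in $L$. Theorem 2 concerns $\Sigma$; we do not give a finite-sample bound for $\beta$, nor do we claim that two reads is the most economical depth.

**Open Questions:** We have not classified all networks that a single-gene screen fails to distinguish, and we do not know the best out-degree bound in Theorem 4. For imperfect interventions and unknown targets, Theorem 1 still applies, and it reduces identifiability from counts to an algebraic question about the projected means and covariances.

## Appendix A. Proof of Theorem 1

The second derivative of $\Psi_m$ is the difference of two nonnegative terms. After some preliminaries, we prove the inequality that compares them (Sec. A.2) and then deduce concavity (Sec. A.3).

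### A.1. Preliminaries

The Jacobian of $p$, which is also the Hessian of $A$, is

$$C=C(z)=\operatorname{diag}(p)-pp^T=\sum_{g<h}p_gp_h(e_g-e_h)(e_g-e_h)^T. \tag{5}$$

It is positive definite on $\mathcal Z$. In Appendices A and B, inverses and positive definiteness refer to operators on $\mathcal Z$. Derivatives $\partial_j$ refer to orthonormal coordinates on $\mathcal Z$.

**Lemma 7** *For positive $m$ and any $\Sigma$, there is exactly one $\mu=\mu_m(\Sigma)\in\mathcal Z$ with $\mathbb E[p]=m$. It is the minimizer defining $\Psi_m(\Sigma)$. It is continuous in $\Sigma$, smooth in $m$, and smooth in $\Sigma$ where $\Sigma\succ0$.*

*Proof.* The function $\mu\mapsto F(\mu,\Sigma)-m^T\mu$ has gradient $\mathbb E[p]-m$ and Hessian $\mathbb E[C]\succ0$. By Jensen's inequality it is at least

$$\max_g\mu_g-m^T\mu\ \ge\ \big(\min_gm_g\big)\big(\max_g\mu_g-\min_g\mu_g\big).$$

It is thus strictly convex and coercive on $\mathcal Z$, with a lower bound independent of $\Sigma$. Since $F$ is continuous, the minimizer exists, is unique, and is continuous in $\Sigma$. Smoothness follows from the implicit function theorem. ∎

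This proves the last assertion of Theorem 1. We write $Q_m(\Sigma)$ for the two-read distribution of $\mathcal N(\mu_m(\Sigma),\Sigma)$.

**Lemma 8** *Let $\Sigma\in\mathcal K_L$ and $m=\mathbb E[p]$. For any genes $g_1,\dots,g_r$, repetitions allowed,*

$$e^{-rL/2}\prod_sm_{g_s}\ \le\ \mathbb E\prod_sp_{g_s}\ \le\ e^{r^2L/2}\prod_sm_{g_s}.$$

*In particular, $\mathbb E[C]\succeq e^{-L}C_m$, and $\mathbb E\operatorname{tr}(SCSC)\ge e^{-2L}\|S\|_m^2$ for symmetric $S$.*

*Proof.* Write $z=\mu+\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. The gradient of $\log p_g$ in $\zeta$ is $\sum_hp_h\Sigma^{1/2}(e_g-e_h)$, which has norm at most $\sqrt L$. Gaussian concentration states that $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{\ell^2/2}$ for $\ell$-Lipschitz $\phi(\zeta)$ (Boucheron et al., 2013, Theorem 5.5). Together with Jensen's inequality, it gives

$$\log m_g-L/2\le\mathbb E\log p_g\le\log m_g .$$

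Now take $\phi=\sum_s\log p_{g_s}$. Jensen's inequality gives the lower bound, and concentration with $\ell=r\sqrt L$ gives the upper bound. The last two claims follow from (5), which expresses $w^TCw$ and $\operatorname{tr}(SCSC)$ as homogeneous polynomials in $p$ with nonnegative coefficients, of degrees two and four. ∎

**Cumulants.** Fix $z$. Let $Y$ be the one-hot encoding of one read, and let $\xi=Y-p\in\mathcal Z$. We use $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ for moments of this read given $z$. Since $A(z+\cdot)-A(z)$ is the cumulant generating function of $Y$, the derivatives of $A$ of order at least two are the cumulants of $\xi$.

For a matrix $U$ on $\mathcal Z$ with symmetric part $\bar U$, put $q_U=\xi^TU\xi$ and $D_U=\sum_{j,k}U_{jk}\partial_j\partial_k$. The formulas for third and fourth cumulants give

$$\nabla D_UA=\operatorname{Cov}_p(\xi,q_U),\qquad D_U^2A=\operatorname{Var}_p(q_U)-2\operatorname{tr}(\bar UC\bar UC). \tag{6}$$

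Every function of a one-hot vector is affine in that vector. Hence $q_U=w^T\xi+\text{const}$ for some $w\in\mathcal Z$. It follows that $\operatorname{Cov}_p(\xi,q_U)=Cw$ and $\operatorname{Var}_p(q_U)=w^TCw$. Substituting in (6) gives the curvature identity

$$(\nabla D_UA)^TC^{-1}(\nabla D_UA)-D_U^2A=2\operatorname{tr}(\bar UC\bar UC). \tag{7}$$

### A.2. A Matrix-Weighted Variance Inequality

**Lemma 9** *Let $z\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\in\mathcal K_L$ and $\Sigma\succ0$. For every symmetric $S$ with $S\mathbf 1=0$,*

$$\min_{a\in\mathcal Z}\ \mathbb E\big[(Sp-a)^TC\,(Sp-a)\big]\ \le\ \frac{L}{2(1+L)}\ \mathbb E\operatorname{tr}(SCSC).$$

*Proof.* Let $f$ be the density of $z$ on $\mathcal Z$, and put $W=fC$. Let $\mathcal H$ be the Hilbert space of vector fields $\mathcal Z\to\mathcal Z$ with inner product

$$(u,v)=\int u^TWv\,dz=\mathbb E[u^TCv].$$

Define

$$\Gamma_j=W^{-1}\partial_jW,\qquad \delta_jv=\partial_jv+\Gamma_jv,\qquad \mathcal Lu=\sum_j\delta_j\partial_ju .$$

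For smooth fields $v,w$, at least one of which has compact support, integration by parts gives $(\delta_jv,w)=-(v,\partial_jw)$.

*Step 1: a lower bound on $\|\mathcal Lu\|$.* Let $u\in C_c^\infty$, write $u_j=\partial_ju$, and let $U$ be the matrix with columns $u_j$. We integrate by parts twice and use $\partial_k\delta_j=\delta_j\partial_k+(\partial_k\Gamma_j)$:

$$\|\mathcal Lu\|^2=-\sum_{j,k}(\partial_k\delta_ju_j,u_k)=\sum_{j,k}(\partial_ku_j,\partial_ju_k)-\sum_{j,k}\big((\partial_k\Gamma_j)u_j,u_k\big). \tag{8}$$

The first sum on the right equals $\sum_{j,k}\|\partial_j\partial_ku\|^2$ and is nonnegative. For the second, $\Gamma_j=C^{-1}\partial_jC+(\partial_j\log f)\,\mathbb I$ gives

$$-C\,\partial_k\Gamma_j=(\partial_kC)C^{-1}(\partial_jC)-\partial_j\partial_kC+(\Sigma^{-1})_{jk}\,C .$$

At each point, treating the value of $U$ there as a constant matrix, we have

$$\sum_j(\partial_jC)u_j=\nabla D_UA,\qquad \sum_{j,k}u_k^T(\partial_j\partial_kC)u_j=D_U^2A .$$

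Hence (7) and (8) imply

$$\|\mathcal Lu\|^2\ge\mathbb E\big[2\operatorname{tr}(\bar UC\bar UC)+\operatorname{tr}(CU\Sigma^{-1}U^T)\big].$$

By (5), $\operatorname{tr}(\Sigma C)\le L\sum_{g<h}p_gp_h\le L/2$. Thus $\Sigma^{1/2}C\Sigma^{1/2}\preceq(L/2)\mathbb I$, that is, $\Sigma^{-1}\succeq(2/L)C$. Moreover,

$$\operatorname{tr}(CUCU^T)=\|C^{1/2}UC^{1/2}\|_F^2\ge\operatorname{tr}(\bar UC\bar UC),$$

because symmetrization does not increase the Frobenius norm. We conclude that

$$\|\mathcal Lu\|^2\ge\Big(2+\frac2L\Big)\,\mathbb E\operatorname{tr}(\bar UC\bar UC). \tag{9}$$

*Step 2: the range of $\mathcal L$.* Suppose that $v\in\mathcal H$ is orthogonal to $\mathcal Lu$ for all $u\in C_c^\infty$. Since $W$ is smooth and positive definite, $v\in L^2_{\rm loc}$ and $\sum_j\partial_j(W\partial_jv)=0$ in distributions. Equivalently, $\Delta v=-\sum_j\Gamma_j\partial_jv$. Iterating interior regularity for the Laplacian shows that $v$ is smooth.

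Let $\chi$ be a smooth, compactly supported scalar function. Testing the equation against $\chi^2v$ and applying Cauchy–Schwarz gives

$$\sum_j\|\chi\,\partial_jv\|^2\le4\sup|\nabla\chi|^2\,\|v\|^2 .$$

Take $\chi=1$ on larger and larger balls, with $\sup|\nabla\chi|\to0$. This shows that $v$ is constant. Therefore every field orthogonal to the constants lies in the closure of $\mathcal L(C_c^\infty)$.

*Step 3: duality.* Let $a$ attain the minimum in the lemma. Then $v=Sp-a$ is orthogonal to the constants, and its Jacobian is $SC$. For $u\in C_c^\infty$,

$$-(v,\mathcal Lu)=\sum_j(\partial_jv,u_j)=\mathbb E\operatorname{tr}(CSCU)=\mathbb E\operatorname{tr}(CSC\bar U).$$

By Cauchy–Schwarz and (9),

$$(v,\mathcal Lu)^2\le\frac{L}{2(1+L)}\ \mathbb E\operatorname{tr}(SCSC)\ \|\mathcal Lu\|^2 .$$

By Step 2 we may let $\mathcal Lu\to v$, which proves the lemma. ∎

### A.3. Concavity in the Covariance

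First assume $\Sigma_0,\Sigma_1\succ0$. Put $S=\Sigma_1-\Sigma_0$, $\Sigma_t=\Sigma_0+tS\in\mathcal K_L$, and $\psi(t)=\Psi_m(\Sigma_t)$ for $t\in[0,1]$.

Differentiating a Gaussian expectation in the direction $(a,S)$ of $(\mu,\Sigma)$ applies the operator $a^T\nabla+\frac12D_S$ to the integrand. This is justified here because all derivatives of $A$ of positive order are bounded. The envelope theorem gives

$$\psi'(t)=\tfrac12\langle\mathbb E[C],S\rangle=\tfrac12\big\langle\operatorname{diag}(m)-Q_m(\Sigma_t),\,S\big\rangle. \tag{10}$$

By (6), the second derivative of $F$ in the direction $(a,S)$ is

$$\mathbb E\Big[a^TCa+a^T\nabla D_SA+\tfrac14D_S^2A\Big]=\mathbb E\operatorname{Var}_p\big(a^T\xi+\tfrac12q_S\big)-\tfrac12\mathbb E\operatorname{tr}(SCSC). \tag{11}$$

Let $s=(S_{gg})_g$. Since $Y$ is one-hot, $q_S=(s-2Sp)^TY+p^TSp$. With $\tilde a=a+\frac12\Pi s$, it follows that

$$\operatorname{Var}_p\big(a^T\xi+\tfrac12q_S\big)=(Sp-\tilde a)^TC\,(Sp-\tilde a).$$

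The Hessian of $F$ in $\mu$ is positive definite. Thus $\psi''(t)$ is a Schur complement, namely the minimum of (11) over $a\in\mathcal Z$, evaluated at $(\mu_m(\Sigma_t),\Sigma_t)$. Lemmas 9 and 8 now give

$$\psi''(t)\le\Big(\frac{L}{2(1+L)}-\frac12\Big)\mathbb E\operatorname{tr}(SCSC)\le-\frac{e^{-2L}}{2(1+L)}\|S\|_m^2 .$$

Integrating over $[0,1]$ and using (10) proves (4).

For singular covariances, apply this to $\Sigma_0+\varepsilon\Pi$ and $\Sigma_1+\varepsilon\Pi$, which lie in $\mathcal K_{L+2\varepsilon}$, and let $\varepsilon\to0$. The limit is valid because $Q_m$ is continuous, by Lemma 7. Taking the same limit in the integrated form of (10) shows that (10) holds along every segment in $\mathcal K_L$.

Finally, suppose $Q_0=Q_1$. The one-read distributions then agree, since $m=Q\mathbf 1$. Choose $L$ with $\Sigma_0,\Sigma_1\in\mathcal K_L$. Then (4) gives $\Sigma_0=\Sigma_1$, and Lemma 7 gives $\mu_0=\mu_1$. ∎

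## Appendix B. Proof of Theorem 2

By (10), the objective in (3) has gradient $\frac12(\hat Q-Q_{\hat m}(\cdot))$. By (4), it is strongly concave, so it has a unique maximizer on $\mathcal K_L$. Let $S=\hat\Sigma-\Sigma$. Inequality (4) and first-order optimality give

$$\frac{e^{-2L}}{1+L}\|S\|_{\hat m}^2\le\langle Q_{\hat m}(\hat\Sigma)-Q_{\hat m}(\Sigma),S\rangle\le\langle\hat Q-Q_{\hat m}(\Sigma),S\rangle. \tag{12}$$

Write $\|X\|_*^2=\sum_{g,h}X_{gh}^2/(m_gm_h)$. Below, $\lesssim$ hides factors that depend only on $L$.

**Sampling error.** Each entry of $\hat Q$ and of $\hat m$ is an average of $N$ independent variables in $[0,1]$. By Lemma 8,

$$\mathbb E\|\hat Q-Q\|_*^2\le\frac1N\sum_{g,h}\frac{Q_{gh}}{m_gm_h}\le \frac{e^{2L}G^2}{N}.$$

Chernoff's bound gives $\Pr(|\hat m_g-m_g|>m_g/2)\le2e^{-Nm_g/12}$. By Markov's inequality and a union bound, with probability at least $1-\eta$,

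$$\|\hat Q-Q\|_*^2\le\frac{2e^{2L}G^2}{\eta N}\qquad\text{and}\qquad\frac12\le\frac{\hat m_g}{m_g}\le\frac32\quad\text{for all }g. \tag{13}$$

We work on this event. Cauchy–Schwarz, applied to each row of $\hat Q-Q$, gives

$$\rho^2:=\sum_g(\hat m_g-m_g)^2/m_g\le\|\hat Q-Q\|_*^2 .$$

**Changing $m$ to $\hat m$.** Let $m_t=(1-t)m+t\hat m$ and $a=\frac d{dt}\mu_{m_t}(\Sigma)$, so that $\mathbb E[C]\,a=\hat m-m$. Adding a multiple of $\mathbf 1$ to $a$ affects neither this equation nor the derivative of $p$, so we may assume $m_t^Ta=0$. Put $|a|_t^2=\sum_gm_{t,g}a_g^2=a^TC_{m_t}a$. Lemma 8 gives

$$e^{-L}|a|_t^2\le a^T(\hat m-m)\le\sqrt2\,\rho\,|a|_t,$$

so $|a|_t\lesssim\rho$. The upper bound in Lemma 8 gives

$$\Big|\frac d{dt}Q_{m_t}(\Sigma)_{gh}\Big|=\big|\mathbb E[p_gp_h(a_g+a_h-2p^Ta)]\big|\lesssim m_{t,g}m_{t,h}\big(|a_g|+|a_h|+|a|_t\big).$$

Taking the norm $\|\cdot\|_*$ and integrating in $t$ yields $\|Q_{\hat m}(\Sigma)-Q\|_*\lesssim\rho$.

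**Conclusion.** The matrix $X=\hat Q-Q_{\hat m}(\Sigma)$ therefore satisfies $\|X\|_*\lesssim\|\hat Q-Q\|_*$. Since $X\mathbf 1=0$, equations (2) and (13) give

$$\langle X,S\rangle=\langle X,S^{\hat m}\rangle\le2\|X\|_*\|S\|_{\hat m}.$$

With (12), this shows $\|S\|_{\hat m}\lesssim\|\hat Q-Q\|_*$. The expansion (5) and the bound $m_g\le2\hat m_g$ give $\|S\|_m\le4\|S\|_{\hat m}$. The theorem now follows from (13). ∎

## Appendix C. Identifiability of the Network

Primes denote the second model. A symmetric matrix $X$ satisfies $\Pi X\Pi=0$ exactly when $X=\mathbf 1v^T+v\mathbf 1^T$ for some $v$. By Theorem 1, two models therefore have the same two-read distribution in condition $i$ exactly when

$$\bar z'^i=\bar z^i+c^i\mathbf 1,\qquad\omega'^i=\omega^i+\mathbf 1(v^i)^T+v^i\mathbf 1^T \tag{14}$$

for some $c^i\in\mathbb R$ and $v^i\in\mathbb R^G$.

### C.1. Proof of Proposition 3

Take $B=(1-c)\mathbb I+c\mathbf 1\mathbf 1^T$, $\alpha=0$ and $\sigma_g^2=1-c$. The matrix $B$ is positive definite. Each $B^i$ is block triangular, with diagonal blocks equal to $1$ and to a principal submatrix of $B$. Hence the model is stable.

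In the control, $\Pi z$ relaxes at rate $1-c$ and has law $\mathcal N(0,\Pi/2)$ for every $c$.

In condition $i$, let $u$ be the average of the $G-1$ untargeted genes. Their deviations from $u$ also relax at rate $1-c$, so the law of these deviations does not depend on $c$. They are driven by noise independent of that driving $(z_i,u)$, and are thus independent of this pair. It remains to match the law of $z_i-u$.

With $\kappa=1+(G-2)c$, we have

$$du=-(cz_i+\kappa u)\,dt+\sqrt{\tfrac{1-c}{G-1}}\;d\tilde W,$$

where $\tilde W$ is a Brownian motion independent of $W_i$. Solving (1) for the pair $(z_i,u)$ gives

$$\mathbb E[z_i-u]=\hat\alpha^i_i\Big(1+\frac c\kappa\Big),$$

$$\operatorname{Var}(z_i-u)=\frac{1-c}{2\kappa(G-1)}+\frac{(\hat\sigma^i_i)^2}{2}\Big(1+\frac{2c}{1+\kappa}+\frac{c^2}{\kappa(1+\kappa)}\Big).$$

The first term of the variance is at most $1/2$. We can therefore choose $\hat\alpha^i_i<0$ and $\hat\sigma^i_i>0$ so that $z_i-u\sim\mathcal N(-1,1)$. The law of $\Pi z$ is then independent of $c$ in every condition. ∎

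### C.2. Proof of Theorem 4

**The network.** Put $b=B\mathbf 1$. By the second assumption, no entry of $b$ is zero. Let $M$ be the matrix with columns $\bar z^i-\bar z^0$. By (1), $BM=\operatorname{diag}(t)$ for some vector $t$, and by the first assumption no $t_i$ is zero. Likewise $B'M'=\operatorname{diag}(t')$. By (14), $M'=M+\mathbf 1d^T$ for some $d$.

If $t_i'=0$, then $M'e_i=0$, so $t_ie_i=BMe_i=-d_ib$. This is impossible because $b$ has full support. Thus $M'$ is invertible.

The matrix $M'M^{-1}=\mathbb I+\mathbf 1d^TM^{-1}$ is then invertible, and its inverse has the form $\mathbb I+\mathbf 1r^T$. With $\Lambda=\operatorname{diag}(t_i'/t_i)$, we obtain

$$B'=\operatorname{diag}(t')\,M^{-1}(\mathbb I+\mathbf 1r^T)=\Lambda\,(B+br^T).$$

Fix a gene $h$. By the out-degree bounds, some $g\ne h$ is regulated by $h$ in neither model. Entry $(g,h)$ of the last identity gives $b_gr_h=0$, so $r_h=0$. Hence $B'=\Lambda B$. Both matrices have unit diagonal, so $B'=B$. The control condition then gives $\alpha'-\alpha=c^0B\mathbf 1$.

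**The noise.** We use the following lemma.

**Lemma 10** *Let $G\ge5$, let $\tilde B$ be stable, and let $X=\mathbf 1v^T+v\mathbf 1^T$. Suppose that $\tilde BX+X\tilde B^T=\operatorname{diag}(\delta)\ne0$. Then the support $J$ of $\delta$ has exactly two elements. Moreover, for some constant $c$, the vector $\tilde B\mathbf 1-c\mathbf 1$ has support exactly $J$.*

*Proof.* Put $\tilde b=\tilde B\mathbf 1$. The matrix $\tilde BX+X\tilde B^T$ has rank at most four, so $|J|\le4<G$. The coordinates $(w_j)_{j\in J}$ are therefore linearly independent functionals on $\mathcal Z$. For $w\in\mathcal Z$,

$$2(\tilde b^Tw)(v^Tw)=\sum_{j\in J}\delta_jw_j^2. \tag{15}$$

The quadratic form on the left has rank at most two, so $|J|\le2$.

Suppose $J=\{j\}$. Then $X=\delta_j\int_0^\infty e^{-t\tilde B}e_je_j^Te^{-t\tilde B^T}dt$ is semidefinite. Since $w^TXw=0$ on $\mathcal Z$, we get $Xw=0$, and hence $v^Tw=0$, on $\mathcal Z$. This contradicts (15).

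Thus $J=\{j,k\}$ with $j\ne k$. Any linear factor of $\delta_jw_j^2+\delta_kw_k^2$ has the form $xw_j+yw_k$ with $x,y\ne0$. So $\tilde b-xe_j-ye_k$ is orthogonal to $\mathcal Z$, and is a multiple of $\mathbf 1$. ∎

Let $\delta^i_g=(\sigma'^i_g)^2-(\sigma^i_g)^2$. By (1) and (14), Lemma 10 applies to $B^i$ whenever $\delta^i\ne0$. For $i\ge1$, the vector $\delta^i$ agrees with $\delta^0$ outside entry $i$, and $B^i\mathbf 1$ equals $b$ with entry $i$ replaced by $1$.

Suppose that $\delta^0\ne0$. Then its support is some pair $\{j,k\}$, and $b=c\mathbf 1+xe_j+ye_k$ with $x,y\ne0$.

Take $i\notin\{j,k\}$. The support of $\delta^i$ contains $\{j,k\}$, and hence equals it. So $B^i\mathbf 1$ is constant outside $\{j,k\}$. Its entry $i$ is $1$, and its other entries outside this pair are $c$. Thus $c=1$.

Now take condition $j$. Since $\delta^j_k\ne0$, the vector $B^j\mathbf 1=\mathbf 1+ye_k$ must differ from some constant vector in exactly two entries. But it differs from $\mathbf 1$ in one entry, and from every other constant vector in at least $G-1$ entries. This is a contradiction.

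Hence $\delta^0=0$. Each $\delta^i$ then has at most one nonzero entry, and so vanishes by Lemma 10. ∎

### C.3. Proof of Theorem 5

Stability makes $\mathbb I+B$ invertible. For $P\in\mathcal P$, define

$$\mathcal V_P=(\mathbb I+B)^{-1}\operatorname{span}\{e_k:k\in P\},$$

which has dimension $|P|$. Define $\mathcal V'_P$ in the same way from $B'$.

Fix a condition targeting $P$, and drop its index. For $k,l\in P$ and $g\notin P$, the entries $(k,l)$ and $(g,k)$ of the Lyapunov equation (1) are

$$2\omega_{kl}=\hat\sigma_k^2\,\mathbb 1\{k=l\},\qquad\big((\mathbb I+B)\,\omega\big)_{gk}=0 .$$

In particular, $\omega e_k\in\mathcal V_P$, and likewise $\omega'e_k\in\mathcal V_P'$.

By (14), $v_k+v_l=0$ for distinct $k,l\in P$. Since $|P|\ge3$, this forces $v_k=0$ for all $k\in P$. It follows that $\hat\sigma'=\hat\sigma$ and that

$$\omega'(e_k-e_l)=\omega(e_k-e_l)\in\mathcal V_P\cap\mathcal V'_P\qquad(k,l\in P).$$

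The restrictions of these vectors to $P$ are $(\hat\sigma_k^2e_k-\hat\sigma_l^2e_l)/2$. They span the hyperplane of $\mathbb R^P$ with normal $(\hat\sigma_k^{-2})_{k\in P}$. By assumption, the two conditions targeting $P$ give different hyperplanes. Hence restriction maps $\mathcal V_P\cap\mathcal V_P'$ onto $\mathbb R^P$. Comparing dimensions shows that $\mathcal V_P=\mathcal V_P'$, and that restriction to $P$ is injective on this space.

Since $\mathcal P$ is separating, for each gene $g$ we have

$$\sum_{P\in\mathcal P,\ g\notin P}\mathcal V_P=\{x:((\mathbb I+B)x)_g=0\},$$

and the same holds for $B'$. The $g$-th rows of $\mathbb I+B$ and $\mathbb I+B'$ are therefore proportional. Both have $g$-th entry $2$, so $B'=B$.

Return to a condition targeting $P$, and take $k\in P$. The vector $v=\omega'e_k-\omega e_k$ lies in $\mathcal V_P$ and vanishes on $P$. Thus $v=0$ and $\omega'=\omega$. Equation (1) then gives $\sigma_g'=\sigma_g$ for $g\notin P$, and every gene lies outside some $P$. The control condition gives $\alpha'-\alpha=c^0B\mathbf 1$.

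To construct the design for $G\ge6$, label the genes with distinct binary words of length $\lceil\log_2G\rceil$, including three complementary pairs. For each position, take the set of genes with a $0$ there and the set with a $1$ there. These sets are separating, and each has at least three elements. Using each set twice and adding the control gives at most $4\lceil\log_2G\rceil+1$ conditions. ∎

### C.4. Proof of Proposition 6

Let the design have $K$ conditions, counting the control if it is present.

Fix all parameters except $\beta$. The one-read distributions define a continuous map from a neighborhood of $\beta=0$ in $\mathbb R^{G(G-1)}$ to $\mathbb R^{K(G-1)}$. By invariance of domain, this map is not injective when $K<G$.

If $K<\log_2G$, then two genes $g\ne h$ are targeted in exactly the same conditions. Take $\alpha=0$, $\hat\alpha=0$ and $\sigma=\mathbf 1$. Compare $\beta=0$ with the standard rotation example, whose only nonzero entries are $\beta_{gh}=1$ and $\beta_{hg}=-1$. Both models are stable. When $g$ and $h$ are targeted, the models have the same equations. Otherwise, in both models, $(z_g,z_h)\sim\mathcal N(0,\mathbb I/2)$ independently of the other genes. The latent laws therefore agree in every condition, and so do the counts at every depth. ∎
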